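\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tPi}{\tilde{\Pi}}
\newcommand{\one}{\mathbf{1}}

\title{An elementary proof of quasi-posterior contraction\\ under shrinkage priors in precision matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yao and Ghosh obtained contraction rates for a sparse precision matrix when a continuous shrinkage prior is combined with the nodewise pseudo-likelihood. We give a short proof of their theorem, and of the regression theorem behind it, starting from the tail bounds for one normal and one chi-square variable. The proof uses no restricted eigenvalue theorem, no metric entropy, no abstract existence theorem for tests and no union bound over submodels. Its main observation is that the design matrix has to preserve the lengths of only those parameters that carry most of the prior mass, which follows from Fubini's theorem. The same argument removes the assumption $p\log p=o(n)$, lets the maximum degree replace the number of edges in the sample size condition, and allows the central spike of the prior to be $\sqrt p$ times wider.
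\end{abstract}

{\bf Keywords:} Gaussian graphical model, posterior contraction, pseudo-likelihood, shrinkage priors.

\section{Introduction}

A Gaussian graphical model can be fitted one node at a time. When a coordinate of a $\cN(0,\Omega^{-1})$ vector is regressed on the others, the coefficients are proportional to the off-diagonal entries in a column of $\Omega$. \citet{mb} used this fact for Lasso-based graph selection, and \citet{at19} used it to build a quasi-posterior with spike-and-slab priors. \citet{zyg}, abbreviated ZYG below, treated continuous shrinkage priors such as the horseshoe. Their main result (Theorem 2) says that the quasi-posterior selects at most a constant multiple of the true number of neighbors of each node, and that it contracts in Frobenius norm at rate $\sqrt{S^*\log p/n}$, where $S^*$ counts the nonzero off-diagonal entries. They derive it from a result for linear regression with Gaussian design (their Theorem 1).

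The effort in their proof goes into two uniform statements. The first is that the design acts well on \emph{every} nearly sparse vector. This rests on the restricted eigenvalue theorem of \citet{rwy}, together with an operator norm bound for random matrices. The second is that some test is powerful against \emph{every} distant, nearly sparse alternative. That test is assembled from minimax tests against convex hulls, a decomposition into shells and a packing bound for each shell.

Neither construction is needed. A single vector has its length distorted by the design with probability $e^{-\mathrm{const}\cdot n}$. By Fubini's theorem, the distorted vectors typically have exponentially small prior mass, so they can be discarded together with the non-sparse ones. Against the remaining alternatives it suffices to reject when some covariate has a large inner product with the residual, and the power of this test is a one-dimensional normal probability. The Cauchy--Schwarz inequality then finishes the proof.

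Section 2 reviews earlier arguments and describes the model. Section 3 states the results and compares them with those of ZYG, and Section 4 concludes. All proofs are in the Appendix.

\section{Methodology}

\subsection{Related Work on Posterior Contraction}

We keep the classical plan of bounding the numerator and the denominator of the posterior separately \citep{schwartz}, and the principle that sets of very small prior mass need not be tested \citep{ggv}. The conditions on the prior are due to \citet{sl}. Their regression proof uses tests that range over submodels and assumes a lower bound on all sparse eigenvalues of the design. The packing construction in ZYG follows \citet{at17} and \citet{wg}.

The closest predecessor of our testing step is \citet{csv}. They dispense with entropy bounds by estimating the likelihood ratio directly on the event that the score is small in sup norm. We take this idea from them. The event itself is the constraint of the Dantzig selector \citep{ct}, and it also appears in \citet{at17}, \citet{ab} and ZYG. The analysis of \citet{csv} is for point-mass priors with Laplace slabs, and its rates involve compatibility numbers and sparse singular values. \citet{strawn} allow general priors and use a single test built from the Dantzig selector, whose error bound requires a restricted isometry condition. To apply any of these arguments to a Gaussian design one must add a uniform random matrix estimate. Tests can also be avoided by tempering the likelihood \citep{bpy}, but this changes the distribution under study.

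What we add is the replacement of the uniform estimate by an average over the prior (Lemma \ref{lem:prior}), and an arrangement of the other steps in which this average is enough.

\subsection{The Quasi-Bayesian Model with Shrinkage Priors}

The rows of $Y\in\R^{n\times p}$ are i.i.d.\ $\cN(0,\Omega_*^{-1})$. As in ZYG, the diagonal of $\Omega_*=(\omega^*_{ij})$ is known and equal to one. Write $Y_{\cdot,j}$ for column $j$ of $Y$, $Y_{\cdot,-j}$ for the other columns, and $\Omega_{-j,j}$ for column $j$ of $\Omega$ without its diagonal entry. The quasi-posterior is
\begin{equation}\label{eq:quasi}
\tPi(d\Omega\mid Y)\propto\prod_{j=1}^p\Big[\exp\Big(-\tfrac12\|Y_{\cdot,j}+Y_{\cdot,-j}\Omega_{-j,j}\|_2^2\Big)\prod_{i\ne j}g_j(\omega_{ij})\,d\omega_{ij}\Big],
\end{equation}
where $g_j$ is the prior density used in column $j$. The $g_j$ may all be the same.

Fix constants $u,c>0$ and a positive nondecreasing sequence $E_n$. We call a density $g$ a \emph{shrinkage density with threshold $a$} if
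\begin{equation}\label{eq:prior}
\int_{|x|>a}g(x)\,dx\le p^{-(1+u)}
\qquad\text{and}\qquad
\inf_{|x|\le E_n}g(x)\ge p^{-c}.
\end{equation}
These are the two prior conditions of ZYG. An entry is regarded as selected when its absolute value exceeds the threshold.

\section{Contraction Results}

We write $x_n\prec y_n$ for $x_n/y_n\to0$. The letters $b$ and $k$ denote further positive constants. Consider first the regression model
\begin{equation}\label{eq:reg}
Z=X\theta+\varepsilon,\qquad \varepsilon\sim\cN(0,I_n),
\end{equation}
where $X$ has at most $p$ columns, has i.i.d.\ $\cN(0,\Sigma)$ rows, and is independent of $\varepsilon$. The symbols $\PP_\theta$ and $\E_\theta$ refer to the law of $Z$ \emph{given $X$}. Under the prior $\pi$, the coordinates of $\theta$ are i.i.d.\ from a shrinkage density with threshold $a$. Let $\Pi(\cdot\mid Z)$ be the posterior and $\theta^*$ the true value, and put
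\[
N(\theta)=\#\{i:|\theta_i|>a\},\qquad \epsilon=\sqrt{s\log p/n}.
\]
Here $s$ is any real number for which the following conditions hold.
\begin{itemize}
\item[] $C_1(1)$: $n\le p^b$;
\item[] $C_1(2)$: $s\ge\max(1,\|\theta^*\|_0)$ and $s\log p\prec n$;
\item[] $C_1(3)$: $\|\theta^*\|_\infty\le E_n$;
\item[] $C_1(4)$: $\lambda_{\min}(\Sigma)\ge k$ and $\max_i\Sigma_{ii}\le1/k$;
\item[] $C_1(5)$: either $a\le\epsilon/p$, or both $a\le\epsilon/\sqrt p$ and $\lambda_{\max}(\Sigma)\le1/k$.
\end{itemize}

\begin{theorem}\label{thm:reg}
There are constants $L$ and $M$, depending only on $b,c,k,u$, such that under $C_1$, for all large $n$, with probability at least $1-e^{-n/13}$ over $X$,
\[
\E_{\theta^*}\,\Pi\big(N(\theta)>Ls\ \text{ or }\ \|\theta-\theta^*\|_2\ge M\epsilon\ \big|\ Z\big)\le 7/p^2 .
\]
\end{theorem}

Theorem 1 of ZYG is the case $s=\|\theta^*\|_0$ and $a\le\epsilon/p$, with $\log p$ of the order of $\log n$. Condition $C_1(4)$ is implicit there, since the constants in their proof depend on both quantities. Their lower bound for the marginal likelihood also uses $p=O(n)$, which we do not need.

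For the graphical model, let $s_j^*$ be the number of nonzero off-diagonal entries in column $j$ of $\Omega_*$, and let $S^*=\sum_js_j^*$. Let $s_1,\dots,s_p$ be any real numbers for which the following conditions hold.
\begin{itemize}
\item[] $C_2(1)$: $n\le p^b$;
\item[] $C_2(2)$: $s_j\ge\max(1,s_j^*)$ for all $j$, and $d\log p\prec n$, where $d=\max_js_j$;
\item[] $C_2(3)$: the eigenvalues of $\Omega_*$ lie in $[k,1/k]$;
\item[] $C_2(4)$: $\max_{i\ne j}|\omega^*_{ij}|\le E_n$;
\item[] $C_2(5)$: $g_j$ is a shrinkage density with threshold $a_j\le\sqrt{s_j\log p/(np)}$.
\end{itemize}

\begin{theorem}\label{thm:ggm}
Assume $C_2$, and take $L$ and $M$ from Theorem \ref{thm:reg}. For all large $n$,
\begin{subequations}
\begin{align}
\E_{\Omega_*}\tPi\Big(\#\{i\ne j:|\omega_{ij}|>a_j\}>Ls_j\text{ for some }j\ \Big|\ Y\Big)&\le e^{-n/14}+7/p,\label{eq:sel}\\
\E_{\Omega_*}\tPi\Big(\|\Omega-\Omega_*\|_F>M\sqrt{(s_1+\dots+s_p)\log p/n}\ \Big|\ Y\Big)&\le e^{-n/14}+7/p.\label{eq:frob}
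\end{align}
\end{subequations}
\end{theorem}

ZYG prove their Theorem 2 with the threshold $a_j=\sqrt{s_j^*\log p/n}/p$ in column $j$. A density can satisfy \eqref{eq:prior} with this threshold only if $s_j^*\ge1$, so their result is the case $s_j=s_j^*$ of Theorem \ref{thm:ggm}. (A column that is known to be empty can instead be fixed at zero, and then drops out of both bounds.) Their second rate, for unknown degrees, is the case $s_j=\max(1,s_j^*)$. Their assumptions $p\log p\prec n$ and $S^*\log p\prec n$ are replaced by the weaker $d\log p\prec n$. In particular, $p$ may be much larger than $n$.

The statement in ZYG can also be read as allowing any common threshold $a_n\le\epsilon_n/p$, where $\epsilon_n=\sqrt{S^*\log p/n}$. Theorem \ref{thm:ggm} covers these priors as well, with
\[
s_j=\max(s_j^*,\,1,\,S^*/p),\qquad s_1+\dots+s_p\le 2S^*+p .
\]
This gives the Frobenius rate $\epsilon_n$ whenever $S^*\ge p$, and so for every graph without isolated nodes. For $S^*<p$, both bounds hold with $s_j^*$ in place of $s_j$ if $u$ is large enough (Remark \ref{rem:iso}). In general, however, neither the $1$ nor the $S^*/p$ can be deleted, because the resulting statement is false.

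\begin{proposition}\label{prop}
In each case below there are matrices $\Omega_*$ satisfying the assumptions of ZYG, and a common shrinkage density with threshold $a_n=\epsilon_n/p$, such that for all constants $L$ and $M$:
\begin{itemize}
\item[(i)] the graph has isolated nodes, and the left sides of \eqref{eq:sel} and \eqref{eq:frob}, with $s_j^*$ in place of $s_j$, are eventually at least a positive constant times $p^{-1/2}$;
\item[(ii)] the graph has no isolated nodes, and the left side of \eqref{eq:sel}, with $s_j^*$ in place of $s_j$, tends to one.
\end{itemize}
\end{proposition}

The proposition only explains the form of Theorem \ref{thm:ggm} and plays no part in its proof.

Finally, a draw $\Omega$ from \eqref{eq:quasi} need not be symmetric. Following \citet{yuan} and ZYG, let $\hat\Omega$ be a symmetric matrix nearest to $\Omega$ in the norm $\|H\|_{\ell_1}=\max_j\sum_i|H_{ij}|$. Write $\|\cdot\|_{\ell_2}$ for the spectral norm.

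\begin{corollary}\label{cor}
Assume $C_2$ and $pa_j\le d\sqrt{\log p/n}$ for all $j$, as holds for the columnwise thresholds of ZYG. With $M'=2(M\sqrt{L+1}+1)$ and for all large $n$,
\[
\E_{\Omega_*}\tPi\big(\|\hat\Omega-\Omega_*\|_{\ell_2}>M'd\sqrt{\log p/n}\ \big|\ Y\big)\le e^{-n/14}+7/p .
\]
\end{corollary}

\section{Conclusion and Future Work}

An estimator defined by optimization may seek out the worst direction of the design, so its analysis calls for uniform bounds. A posterior integrates over directions, and in the present problem a bound for one direction at a time is enough. This shortens the proof of the theorem of ZYG and weakens its hypotheses. Like ZYG, we have taken the diagonal of $\Omega_*$ as known. It would be useful to have an equally short argument when the diagonal is given a prior.

\section*{Appendix}

We use only the following standard Chernoff bounds, in which $t\ge0$:
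\begin{equation}\label{eq:tails}
\PP(\cN(0,1)\ge t)\le e^{-t^2/2},\qquad
\PP(\chi_n^2\le n/2)\le e^{-n/12},\qquad
\PP(\chi_n^2\ge 2n)\le e^{-n/12}.
\end{equation}
The last two follow from the usual bound $(xe^{1-x})^{n/2}$ at $x=1/2$ and $x=2$.

Assume $C_1$. Define the constants
\[
A=\sqrt{2/k},\qquad L=(b+c+4A^2+4)/u,\qquad M=1+A\big(A+3A^2\sqrt{L+1}+\sqrt{2uL}\big),
\]
and put $\rho=\sqrt n\,\epsilon=\sqrt{s\log p}$ and $\delta=p^{-uLs}$. By ``large $n$'' we mean
\begin{equation}\label{eq:large}
p\ge3,\qquad E_n\ge1/n,\qquad 3/\delta\le e^{n/156}.
\end{equation}
These inequalities hold eventually under $C_1$, and they imply $s\le n$.

Let $S$ be the support of $\theta^*$. For each $\theta$, write $\theta-\theta^*=v+w$, where $v$ keeps the coordinates in $S\cup\{i:|\theta_i|>a\}$ and $w$ keeps the others. This splitting does not depend on the data. Since $\|w\|_\infty\le a$, condition $C_1(5)$ gives
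\begin{equation}\label{eq:split}
\|v\|_0\le s+N(\theta),\qquad \|w\|_2\le\epsilon,\qquad w^T\Sigma w\le\epsilon^2/k .
\end{equation}
For the last inequality, bound $w^T\Sigma w$ by $\|w\|_1^2\max_i\Sigma_{ii}$ in the first case of $C_1(5)$ and by $\|w\|_2^2\lambda_{\max}(\Sigma)$ in the second. The parameters that we discard form the set
\[
\cE=\big\{\theta:\ N(\theta)>Ls\ \text{ or }\ \|Xv\|_2<\sqrt n\,\|v\|_2/A\ \text{ or }\ \|Xw\|_2>A\rho\big\},
\]
which depends on $X$ but not on $Z$.

\begin{lemma}[Prior concentration]\label{lem:prior}
With probability at least $1-e^{-n/13}$ over $X$,
\begin{equation}\label{eq:good}
\pi(\cE)\le4\delta\qquad\text{and}\qquad\max_i\|X_{\cdot,i}\|_2\le A\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
By independence and \eqref{eq:prior}, $\int p^{uN(\theta)}d\pi\le(1+1/p)^p<3$. Hence $\pi(N>Ls)\le3\delta$.

For a fixed vector $x$, the variable $\|Xx\|_2^2$ is distributed as $(x^T\Sigma x)\chi^2_n$. So for each fixed $\theta$, by $C_1(4)$, \eqref{eq:tails} and \eqref{eq:split}, the second and third conditions defining $\cE$ each have probability at most $e^{-n/12}$. By Fubini's theorem, the prior mass of the $\theta$ satisfying one of them has expectation at most $2e^{-n/12}$. By Markov's inequality, this mass exceeds $\delta$ with probability at most $2e^{-n/12}/\delta$.

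Likewise, each column of $X$ is longer than $A\sqrt n$ with probability at most $e^{-n/12}$. Since $p\le1/\delta$, the total failure probability is at most $3e^{-n/12}/\delta\le e^{-n/13}$.
\end{proof}

Now fix an $X$ satisfying \eqref{eq:good}. Let $r=Z-X\theta^*$, and define
\[
R_\theta=\frac{d\PP_\theta}{d\PP_{\theta^*}}=\exp\Big(r^TX(\theta-\theta^*)-\tfrac12\|X(\theta-\theta^*)\|_2^2\Big),\qquad D=\int R_\theta\,d\pi .
\]
Our test accepts $\theta^*$ on the event $G=\{\|X^Tr\|_\infty\le3A\sqrt{n\log p}\}$.

\begin{lemma}[An explicit test]\label{lem:test}
We have $\PP_{\theta^*}(G^c)\le2/p^2$. If $\theta\notin\cE$ and $\|\theta-\theta^*\|_2\ge M\epsilon$, then $\PP_\theta(G)\le\delta$.
\end{lemma}

\begin{proof}
Under $\PP_{\theta^*}$, each coordinate of $X^Tr$ is centered normal with variance at most $A^2n$. Thus $\PP_{\theta^*}(G^c)\le2p\cdot p^{-9/2}\le2/p^2$.

For the second claim, \eqref{eq:split} gives $\|v\|_2\ge(M-1)\epsilon$, so $\|Xv\|_2\ge(M-1)\rho/A$. Put $W=r^TXv/\|Xv\|_2$. On $G$,
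\[
W\le\frac{\|X^Tr\|_\infty\|v\|_1}{\|Xv\|_2}
\le\frac{3A\sqrt{n\log p}\,\sqrt{(L+1)s}\,\|v\|_2}{\sqrt n\,\|v\|_2/A}=3A^2\sqrt{L+1}\,\rho .
\]
Under $\PP_\theta$ we have $r=Xv+Xw+\varepsilon$. Therefore $W$ is normal with variance one and mean at least
\[
\|Xv\|_2-\|Xw\|_2\ge\Big(\frac{M-1}{A}-A\Big)\rho=3A^2\sqrt{L+1}\,\rho+\sqrt{2uL}\,\rho .
\]
By \eqref{eq:tails}, $\PP_\theta(G)\le e^{-uL\rho^2}=\delta$.
\end{proof}

\begin{lemma}[Marginal likelihood]\label{lem:den}
$\E_{\theta^*}[1/D]\le5/(p^{4}\delta)$.
\end{lemma}

\begin{proof}
Let $Q$ be the box on which $|\theta_i-\theta_i^*|\le1/n$ for $i\in S$ and $|\theta_i|\le a$ for $i\notin S$. For $i\in S$, the interval meets $[-E_n,E_n]$ in length at least $1/n\ge p^{-b}$. So by \eqref{eq:prior},
\[
\pi(Q)\ge p^{-(b+c)|S|}(1-1/p)^p\ge\tfrac14p^{-(b+c)s}.
\]
Put $K=Q\setminus\cE$. Since $\pi(\cE)\le4\delta\le\frac4{81}p^{-(b+c)s}$ and $\frac14-\frac4{81}>\frac15$, we have $\pi(K)\ge\frac15p^{-(b+c)s}$.

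On $K$, the vector $v$ is supported on $S$, so $\|Xv\|_2\le A\sqrt n\,\|v\|_1\le As/\sqrt n\le A\rho$. Also $\|Xw\|_2\le A\rho$. The normal moment generating function then gives
\[
\E_{\theta^*}[1/R_\theta]=\exp\big(\|X(\theta-\theta^*)\|_2^2\big)\le p^{4A^2s},\qquad\theta\in K.
\]
By Cauchy--Schwarz, $\pi(K)^2\le D\int_KR_\theta^{-1}d\pi$. Hence
\[
\E_{\theta^*}[1/D]\le p^{4A^2s}/\pi(K)\le5p^{(b+c+4A^2)s}=5p^{-4s}/\delta\le5/(p^4\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $X$ satisfy \eqref{eq:good}. The set $\cB=\cE\cup\{\|\theta-\theta^*\|_2\ge M\epsilon\}$ contains the event in the theorem. Put $U=\one_G\int_{\cB}R_\theta\,d\pi$. By Fubini's theorem and Lemma \ref{lem:test},
\[
\E_{\theta^*}U=\int_{\cB}\PP_\theta(G)\,d\pi\le\pi(\cE)+\delta\le5\delta .
\]
The ratio $U/D=\one_G\,\Pi(\cB\mid Z)$ lies in $[0,1]$, so it is at most its square root. By Cauchy--Schwarz and Lemmas \ref{lem:test} and \ref{lem:den},
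\[
\E_{\theta^*}\Pi(\cB\mid Z)\le\PP_{\theta^*}(G^c)+\sqrt{\E_{\theta^*}U\cdot\E_{\theta^*}[1/D]}\le\frac2{p^2}+\frac5{p^2}.\qedhere
\]
\end{proof}

The two deductions that follow are essentially those of ZYG.

\begin{proof}[Proof of Theorem \ref{thm:ggm}]
Fix $j$. Since $\omega_{jj}^*=1$, the conditional law of $Y_{\cdot,j}$ given the other columns is \eqref{eq:reg} with $Z=Y_{\cdot,j}$, $X=-Y_{\cdot,-j}$ and $\theta^*=(\Omega_*)_{-j,j}$. The $j$th factor of \eqref{eq:quasi} is the corresponding posterior. Here $\Sigma$ is a principal submatrix of $\Omega_*^{-1}$, so its eigenvalues lie in $[k,1/k]$. Thus $C_1$ holds with $s=s_j$ and $a=a_j$. Because $s_j\le d$, \eqref{eq:large} eventually holds for all $j$ at once.

Apply Theorem \ref{thm:reg}, average over $X$, and sum over $j$. Outside a set of expected quasi-posterior mass at most $pe^{-n/13}+7/p$, which is at most $e^{-n/14}+7/p$ for large $n$, every column satisfies
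\begin{equation}\label{eq:cols}
\#\{i\ne j:|\omega_{ij}|>a_j\}\le Ls_j,\qquad\|(\Omega-\Omega_*)_{\cdot,j}\|_2^2\le M^2s_j\log p/n .
\end{equation}
The first inequality gives \eqref{eq:sel}. Summing the second over $j$ gives \eqref{eq:frob}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose \eqref{eq:cols} holds, and split column $j$ of $\Omega-\Omega_*$ as $v+w$. Its $\ell_1$ norm is at most $\sqrt{(L+1)s_j}\,\|v\|_2+pa_j\le\frac12M'd\sqrt{\log p/n}$. Since $\hat\Omega$ and $\Omega_*$ are symmetric, and $\hat\Omega$ is at least as close to $\Omega$ as $\Omega_*$ is,
\[
\|\hat\Omega-\Omega_*\|_{\ell_2}\le\|\hat\Omega-\Omega_*\|_{\ell_1}\le2\|\Omega-\Omega_*\|_{\ell_1}\le M'd\sqrt{\log p/n}.\qedhere
\]
\end{proof}

This completes the proofs of the contraction results. The rest of the Appendix concerns only the reading with a common threshold $a_n\le\epsilon_n/p$.

\begin{remark}\label{rem:iso}
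If $S=\emptyset$, then $\pi(Q)\ge1/4$ in Lemma \ref{lem:den}. The proof of Theorem \ref{thm:reg} then works with $b+c$ replaced by $0$, that is, with $L=(8/k+4)/u$. Suppose $u>8/k+4$ and $S^*\le p$, so that this $L$ is less than one and $a_n\le\sqrt{\log p/(np)}$. Use this version, with $s=1$, for the isolated columns, and use $s=s_j^*$ for the others. Outside the exceptional set, an isolated column then has no selected entry, so its squared error is at most $pa_n^2\le\epsilon_n^2/p$. Hence \eqref{eq:sel} and \eqref{eq:frob} hold with $s_j^*$ in place of $s_j$ and $M+1$ in place of $M$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $a=\epsilon_n/p$ and $q=p^{-3/2}$, and let $\mathcal U[x,y]$ denote the uniform density. For large $p$, both priors below satisfy \eqref{eq:prior} with $u=1/2$, $c=4$ and $E_n=2$. In both examples $n$ is a power of $p$, $(p+S^*)\log p\prec n$, the entries of $\Omega_*$ are at most $E_n/2$ in absolute value, and its eigenvalues lie in $[1/2,2]$. So the assumptions of ZYG hold.

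(i) Let $n=p^2$, and let $\omega^*_{12}=\omega^*_{21}=1/2$ be the only nonzero off-diagonal entries. Take
\[
g=(1-q)\,\mathcal U[-a,a]+\tfrac q2\,\mathcal U[n^{-1/2},2n^{-1/2}]+\tfrac q2\,\mathcal U[-2,2].
\]
Consider the regression for a column $j\ge3$, where $\theta^*=0$, and take expectations over all of $Y$. Let $F$ be the set of $\theta$ with one coordinate in $[n^{-1/2},2n^{-1/2}]$ and all others in $[-a,a]$. Since $a<n^{-1/2}$, we have $\pi(F)\ge(p-1)\frac q2(1-q)^p\ge p^{-1/2}/4$ for large $p$. On $F$ we have $n\|\theta\|_2^2\le5$, so $\E\log R_\theta=-n\theta^T\Sigma\theta/2\ge-5$. Also $\E D=1$. Jensen's inequality gives
\[
\log\E\,\Pi(F\mid Z)\ge\E\log\int_FR_\theta\,d\pi-\E\log D\ge\log\pi(F)-5 .
\]
Let $J$ be the number of columns $j\ge3$ of a quasi-posterior draw that lie in $F$. Under the joint law of the data and the draw, $\E J\ge2\kappa\sqrt p$ for a constant $\kappa>0$. Since $J\le p$, it follows that $\PP(J\ge\kappa\sqrt p)\ge\kappa/\sqrt p$. On this event an isolated column has an entry above $a$, and $\|\Omega-\Omega_*\|_F^2\ge\kappa\sqrt p/n$, whereas $\epsilon_n^2=2\log p/n$.

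(ii) Let $n=p^6$. Take the graph consisting of the edge $\{1,2\}$ and the complete graph on $\{3,\dots,p\}$, with $\omega^*_{ij}=1/n$ on each edge. Then $s_1^*=1$. With $\tau=\sqrt{\log p/n}$, we have $a\le\tau$ and $a/\tau\to1$. Take
\[
g=\tfrac q2\,\mathcal U[a,a+1/n]+p^{-3}\,\mathcal U[-2,2]+\big(1-\tfrac q2-p^{-3}\big)\,\mathcal U[-a,-a+1/n].
\]
The Kullback--Leibler divergence between the law of $Y$ and that of a matrix of independent standard normals is $O(n\|\Omega_*-I\|_F^2)=O(p^2/n)\to0$. By Pinsker's inequality we may work under the latter law.

Consider the regression for column $1$. Put $z_i=X_{\cdot,i}^TZ/(n\tau)$ and $T=\{i:1\le z_i\le1.1\}$. The following hold with probability tending to one.
\begin{itemize}
\item $|T|\ge p^{1/3}$. Indeed, given $Z$, the $z_i$ are i.i.d.\ $\cN(0,\|Z\|_2^2/(n\log p))$, and $\|Z\|_2^2/n\to1$. So each lies in $[1,1.1]$ with probability $p^{-1/2+o(1)}$.
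\item All entries of $X^TX-nI$ are at most $p^{3/2}\sqrt n$ in absolute value, by Chebyshev's inequality and a union bound.
\item $\Pi(\|\theta\|_1>Mp\tau\mid Z)=o(1)$, by Theorem \ref{thm:reg} with $\theta^*=0$ and $s=p$. Here $M$ is the constant of that theorem.
\end{itemize}
Fix $i\in T$, and condition the posterior on the other coordinates, with $\sum_{l\ne i}|\theta_l|\le Mp\tau$. Then $|\sum_{l\ne i}X_{\cdot,i}^TX_{\cdot,l}\theta_l|\le Mp^{5/2}\sqrt n\,\tau=o(n\tau)$. So the likelihood of $\theta_i=x\tau$ is proportional to
\[
p^{(z_i+o(1))x-(1+o(1))x^2/2},
\]
where the $o(1)$ terms do not depend on $x$ and are uniform in $i$ and in the conditioning. Integrated against the three weighted components of $g$, this gives at least $p^{-1+o(1)}$, at most $p^{-2}$, and at most $p^{-3/2+o(1)}$, respectively. The first component dominates, so $\max_{i\in T}\Pi(\theta_i\le a\mid Z)\to0$ in probability. By Markov's inequality, with posterior probability tending to one, at least $p^{1/3}/2$ entries of column $1$ exceed $a$. This is eventually more than $Ls_1^*=L$.
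\end{proof}

\end{document}
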